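\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A minimax method for debiasing a Monte Carlo estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_n$ be a sequence of approximations, random or not, with $EX_n\to x_\infty$. Let $N$ be an independent index with probabilities $p_n$ and distribution function $F_n$. We study the estimator $Y=X_N+(F_{N-1}/p_N)(X_N-X_{N-1})$. Suppose that all we know are summable bounds on the root mean square increments and a bound on the variance of the limit. Then, for a suitable law of $N$, $Y$ is exactly minimax among all unbiased procedures based on independent runs of the sequence, including nonlinear and adaptive ones. For a constant limit, it minimizes the worst-case variance at every expected cost. For a random limit, it minimizes the product of worst-case variance and worst-case expected cost. For a constant limit we also solve the problem with a penalty on squared bias. We show that in this case McLeish's estimator, optimally tuned, has up to four times the minimax variance, the constant four being sharp. In the limit of large budget and slow geometric convergence, the price of unbiasedness falls from $e^2$ to $2\pi/e$.
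\newline\textbf{Keywords and phrases:} Monte Carlo simulation, unbiased estimates, randomized truncation, minimax variance, least favourable distribution
\end{abstract}

\section{Introduction}

Let $X_0,X_1,\dots$ be a stochastic process whose means converge to an unknown number $x_\infty$, and suppose that any finite stretch of it can be simulated. The terms might be the iterates of a root finder, quadrature rules on finer and finer grids, or payoffs computed from a discretized diffusion. Write $\nabla X_n=X_n-X_{n-1}$. McLeish (2011) showed that, for an independent random index $N$ and under suitable integrability conditions,
\begin{equation}
Y^{\rm cs}=X_0+\sum_{n=1}^N\frac{\nabla X_n}{P(N\ge n)}\label{cs}
\end{equation}
is unbiased for $x_\infty$. He calculated its variance and considered how to minimize it for a given expected cost.

Rhee and Glynn (2015) call (\ref{cs}) the coupled sum. They allow a random limit, and also study an independent sum and a single term estimator. Kahal\'e (2019) found the necessary and sufficient condition for the two sums to have finite variance, and obtained the best law of $N$ from a convex hull. For further work on choosing this law see Cui et al.\ (2021), Zheng, Pan and Wang (2023), and He and Zheng (2026). Vihola (2018) reduced the variance by stratifying across runs. Beatson and Adams (2019) optimized the weights of a linear estimator. They found the coupled sum best for uncorrelated increments. They found the single term estimator best when the covariances are chosen adversarially, with no restriction on the variance of the limit.

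Each of these results optimizes within a given family of estimators. We solve McLeish's problem, in the worst case over sequences with given bounds on their increments, over \emph{all} procedures. The solution is an estimator which uses only the last two terms. It belongs to the general linear family mentioned by McLeish, but we know of no earlier use of its weights. On McLeish's geometric example with ratio $0<r<1$, and with his law of $N$, it divides the variance by $1+r+r^2$. When the error bound decays like $(\text{cost})^{-\alpha}$ with $\alpha>1/2$, it divides the best worst-case variance of (\ref{cs}) by at least $3+1/(2\alpha)$ as the budget grows. Our main results, Theorems \ref{main} and \ref{work}, show that no further worst-case gain is possible.

\section{The debiased sequence and its minimax variance}

Let $N$ be a non-negative integer-valued random variable, independent of the process. Put $p_n=P(N=n)$, $F_n=P(N\le n)$, $F_{-1}=0$ and $X_{-1}=X_0$. Define
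\begin{equation}
Y=X_N+\frac{F_{N-1}}{p_N}\nabla X_N .\label{Y}
\end{equation}
We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, and write $\|\cdot\|$ for the $L^2$ norm.

\begin{theorem}\label{basic}
Suppose the $X_n$ are square integrable and
\[
S=\sum_{n\ge1}\frac{F_{n-1}F_n\|\nabla X_n\|^2}{p_n}<\infty .
\]
Then $X_n$ has a limit $X_\infty$ in $L^2$, and
\[
EY=x_\infty,\qquad \var(Y)=\var(X_\infty)+S .
\]
Moreover $(Y-X_N)(Y-X_{N-1})$ is a non-negative unbiased estimator of $S$.
\end{theorem}

\begin{proof}
Since $F_n\to1$ and $\sum p_n=1$, the Cauchy--Schwarz inequality gives $\sum\|\nabla X_n\|<\infty$. So $X_\infty$ exists. Write
\[
Y=X_0+\sum_{n\ge1}w_n\nabla X_n,\qquad
w_n=\begin{cases}1,&N>n,\\ F_n/p_n,&N=n,\\ 0,&N<n.\end{cases}
\]
If $p_n=0<F_{n-1}$, then $\nabla X_n=0$ almost surely and we omit the index $n$. For all other indices, $Ew_n=1$ and $\var(w_n)=F_{n-1}F_n/p_n$. For $j<n$ we have $w_jw_n=w_n$, so the weights are \emph{uncorrelated}. Hence $Y-X_\infty=\sum(w_n-1)\nabla X_n$ is an orthogonal series with squared norm $S$. It has conditional mean zero given the process, which yields the mean and variance of $Y$. Finally,
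\[
(Y-X_N)(Y-X_{N-1})=F_{N-1}F_N(\nabla X_N)^2/p_N^2
\]
is non-negative and has mean $S$.
\end{proof}

A simple case shows the effect. Take McLeish's example $X_n=x_\infty+r^n$ with $0<r<1$, and his choice $P(N\ge n)=r^{n-m}$ for $n\ge m$. He obtains $\var(Y^{\rm cs})=r^{2m-1}$. For (\ref{Y}) we find $Y-x_\infty=(1+r)r^{N-1}-r^{m-1}$, and therefore
\[
\var(Y)=\frac{r^{2m-1}}{1+r+r^2}.
\]

\bigskip\noindent\textbf{The minimax problem.}
Fix numbers $b_n>0$, $n\ge1$, with finite sum, and put $\varepsilon_n=\sum_{k>n}b_k$. For $v\ge0$, let $\mathcal C_v$ be the class of square integrable processes such that
\[
\|\nabla X_n\|\le b_n\quad(n\ge1),\qquad \var(X_\infty)\le v .
\]
Members of $\mathcal C_0$ converge in mean square to a constant, as in McLeish's variance calculation.

Generating $X_0,\dots,X_n$ costs $t_n$, where $0\le t_0\le t_1\le\cdots$ and $t_n\to\infty$. A \emph{procedure} may start independent runs of the process and extend any of them, using auxiliary randomness and everything it has seen. It stops almost surely and returns any measurable function $Z$ of this information. Its cost $T$ is the sum of the costs of its runs. We assume that it always makes at least one run. Otherwise its worst-case mean squared error is infinite, since $X_0$ is arbitrary.

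For $\mu\ge t_0$, let $\mathcal F_\mu$ be the set of distribution functions with $Et_N\le\mu$. For $a\ge0$ define
\[
b_n^a=(\varepsilon_{n-1}\vee a)-(\varepsilon_n\vee a),\qquad
W_a(F)=\sum_{n\ge1}\frac{F_{n-1}F_n(b_n^a)^2}{p_n},
\]
so that $b_n^0=b_n$. For $1\le\kappa<\infty$ put
\[
V(\mu)=\min_{F\in\mathcal F_\mu}W_0(F),\qquad
L_\kappa(\mu)=\min_{a\ge0,\ F\in\mathcal F_\mu}\{W_a(F)+\kappa a^2\}.
\]
These minima are attained, although $V(\mu)$ may be infinite. Indeed, $\mathcal F_\mu$ is convex and, because $t_n\to\infty$, compact under pointwise convergence. Also $W_a(F)$ is lower semicontinuous in $(a,F)$.

\begin{theorem}\label{main}
Consider all procedures with $ET\le\mu$ throughout $\mathcal C_0$.
\begin{enumerate}
\item[(a)] Among those which are unbiased on $\mathcal C_0$,
\[
\inf_Z\ \sup_{\mathcal C_0}\ \var(Z)=V(\mu).
\]
When finite, this value is attained by (\ref{Y}) with a minimizing $F$.
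\item[(b)] Among all of them, for $1\le\kappa<\infty$,
\[
\min_Z\ \sup_{\mathcal C_0}\ \{\var(Z)+\kappa(EZ-x_\infty)^2\}=L_\kappa(\mu).
\]
\end{enumerate}
\end{theorem}

When the limit is random one averages many replications, and the usual measure of efficiency is variance times cost.

\begin{theorem}\label{work}
Let $v>0$ and $t_0>0$. If a procedure is unbiased with $\var(Z)\le\sigma^2<\infty$ and $ET\le B<\infty$ throughout $\mathcal C_v$, then
\[
\sigma^2B\ \ge\ \Lambda:=\min_F\ E(t_N)\,\{v+W_0(F)\}.
\]
When $\Lambda$ is finite, it is attained by (\ref{Y}) with a minimizing $F$, and by any average of independent copies of this estimator.
\end{theorem}

The optimal law in Theorem \ref{main}(a) requires the $b_n$ only up to a common factor. Finding it is a convex problem, because expanding the squares and telescoping gives
\[
W_0(F)=\sum_{n\ge0}\frac{(F_n\varepsilon_n-F_{n-1}\varepsilon_{n-1})^2}{p_n},
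\]
where $F_{-1}\varepsilon_{-1}$ is read as $0$.

\bigskip\noindent\textbf{A random tolerance.}
It is convenient to specify $N$ by drawing a tolerance and iterating until the error bound meets it. Let $\mathcal G_a$ consist of the non-increasing, locally absolutely continuous functions $g$ on $(0,1]$ which are positive on $(0,1)$ and have $g(1)=a$. Put
\[
\mathcal E(g)=\int_0^1u^2g'(u)^2\,du .
\]
Write $N(u)=\min\{n:F_n\ge u\}$ for the quantile function of $N$.

\begin{lemma}\label{curve}
(i) If $g\in\mathcal G_a$, $U$ is uniform on $(0,1)$ and $N=\min\{n:\varepsilon_n\le g(U)\}$, then $W_a(F)\le\mathcal E(g)$.

(ii) If $W_a(F)<\infty$, there is a bounded $g\in\mathcal G_a$ with $\mathcal E(g)=W_a(F)$ and $g(u)\ge\varepsilon_{N(u)}$ for $0<u<1$.
\end{lemma}

\begin{proof}
In (i), $g(F_n)=\varepsilon_n\vee a$ whenever $F_n>0$. If $F_{n-1}>0$, the Cauchy--Schwarz inequality gives
\[
(b_n^a)^2=\Big(\int_{F_{n-1}}^{F_n}g'\,du\Big)^2
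\le\frac{p_n}{F_{n-1}F_n}\int_{F_{n-1}}^{F_n}u^2g'^2\,du .
\]
Terms with $F_{n-1}=0$ contribute nothing to $W_a$, so (i) follows.

For (ii), set $g(F_n)=\varepsilon_n\vee a$ whenever $F_n>0$, and $g(1)=a$. This is consistent because $W_a(F)<\infty$. Make $g$ constant before the first of these points and linear in $1/u$ between consecutive points. The displayed inequality then becomes an equality.
\end{proof}

\noindent\textbf{Least favourable sequences.}
Call $x=(x_n)$ a \emph{sign sequence} if $x_0=0$ and $\nabla x_n=s_nb_n$ with $s_n=\pm1$. Each sign sequence is a deterministic member of $\mathcal C_0$. We construct a family of distributions on them.

Let $\mathcal D$ be the convex set of non-increasing, eventually zero sequences $d=(d_0,d_1,\dots)$ with $0\le d_n\le\varepsilon_n$. For $d\in\mathcal D$, let $\pi_d$ be the law under which $s_0=1$ and the signs form a Markov chain with
\[
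E(s_n\mid s_0,\dots,s_{n-1})=\frac{\varepsilon_{n-1}-d_{n-1}}{\varepsilon_{n-1}-d_n}\,s_{n-1}.
\]
The fraction lies in $[0,1]$ and is eventually $1$, so $\pi_d$ has finite support. Put $M_n=x_n+(\varepsilon_n-d_n)s_n$. Then $M_n\to x_\infty$, and
\[
\nabla M_n=(\varepsilon_{n-1}-d_n)s_n-(\varepsilon_{n-1}-d_{n-1})s_{n-1}.
\]
Thus $M$ is a martingale. The conditional variance of $\nabla M_n$ is the \emph{non-random} number
\begin{align}
\omega_n&=(\varepsilon_{n-1}-d_n)^2-(\varepsilon_{n-1}-d_{n-1})^2\nonumber\\
&=2\varepsilon_{n-1}(d_{n-1}-d_n)-(d_{n-1}^2-d_n^2)\ \ge\ 0 .\label{omega}
\end{align}
Consequently
\[
R_n:=\var(x_\infty\mid s_0,\dots,s_n)=\sum_{k>n}\omega_k
=2\sum_{k\ge n}\varepsilon_k(d_k-d_{k+1})-d_n^2
\]
is non-random and is a concave function of $d$.

Given $1\le\kappa<\infty$, put $\rho=1-1/\kappa$ and $h(u)=u/(1-\rho u)$. The function $h$ is increasing and convex, and maps $[0,1]$ onto $[0,\kappa]$. Define
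\[
J_\kappa(d,F)=\sum_{n\ge0}\omega_{n+1}h(F_n)=\sum_{n\ge0}R_n\{h(F_n)-h(F_{n-1})\}.
\]
Both sums have finitely many non-zero terms. The first shows that $J_\kappa$ is convex and continuous in $F$. The second shows that it is concave in $d$.

The next lemma is a sequential relative of the Godambe--Joshi (1965) bound in survey sampling.

\begin{lemma}\label{bayes}
Suppose that a procedure satisfies $ET\le\mu$ and $\var(Z)+\kappa(EZ-x_\infty)^2\le\ell<\infty$ on every sign sequence. Then for each $d\in\mathcal D$ there is $\bar F\in\mathcal F_\mu$ with $J_\kappa(d,\bar F)\le\ell$.
\end{lemma}

\begin{proof}
Run the procedure on a fixed sign sequence, and let $N$ be the largest index it inspects, so that $t_N\le T$. Let $p_n$ and $F_n$ describe the law of $N$. Put $z_n=E(Z\mid N=n)$, with $z_n=0$ if $p_n=0$. All three quantities depend only on $s_1,\dots,s_n$. Set
\[
q_n=1-\rho F_n>0,\qquad \delta_n=z_n-x_\infty,\qquad D_n=\sum_{k\le n}p_k\delta_k .
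\]
Using $q_n=q_{n-1}-\rho p_n$ and comparing coefficients, we obtain
\begin{equation}
p_n\delta_n^2+\frac{\rho D_n^2}{q_n}-\frac{\rho D_{n-1}^2}{q_{n-1}}
=\frac{p_n}{q_{n-1}q_n}\,(q_{n-1}\delta_n+\rho D_{n-1})^2 .\label{id}
\end{equation}
The first factor on the right is $h(F_n)-h(F_{n-1})$. The quantity being squared is $\hat x_n-x_\infty$, where
\[
\hat x_n=q_{n-1}z_n+\rho\sum_{k<n}p_kz_k
\]
depends only on $s_1,\dots,s_n$. The left sides of (\ref{id}) sum to
\[
\sum_np_n\delta_n^2+(\kappa-1)(EZ-x_\infty)^2
\le E(Z-x_\infty)^2+(\kappa-1)(EZ-x_\infty)^2\le\ell .
\]
Now average over $\pi_d$. Given $s_1,\dots,s_n$, the mean of $(\hat x_n-x_\infty)^2$ is at least $R_n$. Put $\bar F_n=E_{\pi_d}F_n$. By Jensen's inequality,
\[
\ell\ge\sum_nR_nE_{\pi_d}\{h(F_n)-h(F_{n-1})\}
=\sum_n\omega_{n+1}E_{\pi_d}h(F_n)\ge J_\kappa(d,\bar F).
\]
Finally, $\bar F$ is a finite mixture of members of $\mathcal F_\mu$, so it belongs to $\mathcal F_\mu$.
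\end{proof}

We now show that this small family of Markov chains is rich enough. The proof uses a concave majorant, as in isotonic regression. Kahal\'e (2019) applies a hull argument to a different set of points.

\begin{lemma}\label{hull}
If $F\in\mathcal F_\mu$, then $\sup_{d\in\mathcal D}J_\kappa(d,F)\ge L_\kappa(\mu)$. Furthermore $L_\kappa(\mu)\uparrow V(\mu)$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
Put $h_n=h(F_n)$, so $h_{-1}=0$. Let $G$ be the least non-decreasing concave function on $[0,\infty)$ lying above the origin and all the points $(h_n,\varepsilon_nh_n)$. Their heights tend to zero and are not all zero. Hence $G(0)=0$, and $G$ is piecewise linear and eventually constant. It has finitely many corners, each at one of these points.

Let $d_n$ be the right derivative of $G$ at $h_{n-1}$. This sequence is non-negative, non-increasing and eventually zero. If $d_n>0$, the corresponding linear piece ends at a corner $(h_j,\varepsilon_jh_j)$ with $h_j>h_{n-1}$. Then $j\ge n$, and concavity gives
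\[
d_n\le G(h_j)/h_j=\varepsilon_j\le\varepsilon_n .
\]
So $d\in\mathcal D$. If $d_n>d_{n+1}$, that corner has $h_j=h_n$, which forces $G(h_n)=\varepsilon_nh_n$. Also $G(h_n)-G(h_{n-1})=d_n(h_n-h_{n-1})$ for every $n$. By (\ref{omega}) and summation by parts,
\begin{align*}
J_\kappa(d,F)&=2\sum_nG(h_n)(d_n-d_{n+1})-\sum_nd_n^2(h_n-h_{n-1})\\
&=\sum_nd_n^2(h_n-h_{n-1})=\int_0^\kappa G'(y)^2\,dy .
\end{align*}

Put $\gamma(y)=G(y)/y$, $g=\gamma\circ h$ and $a=\gamma(\kappa)$. Then $g\in\mathcal G_a$. We have $G'^2=y^2\gamma'^2+(y\gamma^2)'$, and $dy/y^2=du/u^2$ when $y=h(u)$. Therefore
\[
J_\kappa(d,F)=\mathcal E(g)+\kappa a^2 .
\]
Let $\tilde F$ be the law obtained from $g$ in Lemma \ref{curve}(i). Since $g(F_n)\ge\varepsilon_n$ whenever $F_n>0$, we have $\tilde F_n\ge F_n$ for all $n$. Thus $\tilde F\in\mathcal F_\mu$, and
\[
J_\kappa(d,F)\ge W_a(\tilde F)+\kappa a^2\ge L_\kappa(\mu).
\]

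Clearly $L_\kappa(\mu)$ increases with $\kappa$ and is at most $V(\mu)$. Suppose its limit $\ell$ is finite. The minimizers $(a_\kappa,F^\kappa)$ then satisfy $a_\kappa\to0$. By lower semicontinuity, any limit point $F\in\mathcal F_\mu$ of the $F^\kappa$ has $W_0(F)\le\ell$. Hence $\ell=V(\mu)$.
\end{proof}

We shall use the following case of the minimax theorem of Fan (1953). Let $\mathcal K\subset\mathbb R^{\mathbb N}$ be compact and convex. Let $H:\mathcal D\times\mathcal K\to\mathbb R$ be concave in its first argument, and convex and continuous in its second. Then $\sup_{\mathcal D}\min_{\mathcal K}H=\min_{\mathcal K}\sup_{\mathcal D}H$.

\begin{proof}[Proof of Theorem \ref{main}]
Suppose a procedure has worst-case loss $\ell<\infty$ in (b). By Lemma \ref{bayes}, Fan's theorem and Lemma \ref{hull},
\[
\ell\ge\sup_d\min_{F\in\mathcal F_\mu}J_\kappa(d,F)
=\min_{F\in\mathcal F_\mu}\sup_dJ_\kappa(d,F)\ge L_\kappa(\mu).
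\]
For an unbiased procedure the loss is the variance, whatever $\kappa$ is. Letting $\kappa\to\infty$ gives the lower bound in (a). Theorem \ref{basic} gives the upper bound in (a).

For the upper bound in (b), take a minimizing pair $(a,F)$ and apply (\ref{Y}) to
\[
X_n^a=X_0+\sum_{k=1}^n(b_k^a/b_k)\nabla X_k .
\]
Since $0\le b_k^a\le b_k$, we have $\|X_\infty^a-x_\infty\|\le\sum_k(b_k-b_k^a)\le a$. By Theorem \ref{basic}, and because $\kappa\ge1$, the loss is at most
\[
W_a(F)+\var(X_\infty^a)+\kappa(EX_\infty^a-x_\infty)^2\le W_a(F)+\kappa a^2 .\qedhere
\]
\end{proof}

\noindent\textbf{Random limits.}
For Theorem \ref{work} we use $\pi_d$ as the law of each run, rather than as a prior. The Bayes bound is replaced by a sequential information inequality of the kind introduced by Wolfowitz (1947).

We need one elementary fact; the argument is that of Nishiyama (2019). Suppose $Z$ has variance at most $\sigma^2$ under each of two densities $f_0,f_1$, and that its two means differ by $\Delta$. Under $f_\tau=(1-\tau)f_0+\tau f_1$ its variance is at most $\sigma^2+\Delta^2/4$. Taylor's formula and the Cauchy--Schwarz inequality then bound the Kullback--Leibler divergence:
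\begin{equation}
\mathrm{KL}(f_1\|f_0)=\int_0^1(1-\tau)\int\frac{(f_1-f_0)^2}{f_\tau}\,d\tau
\ \ge\ \frac{\Delta^2}{2\sigma^2+\Delta^2/2}.\label{KL}
\end{equation}

\begin{proof}[Proof of Theorem \ref{work}]
The function defining $\Lambda$ is lower semicontinuous, and each of its finite sublevel sets lies in some $\mathcal F_\mu$. So the minimum exists, and attainment follows from Theorem \ref{basic}. For the lower bound, fix $0<v'<v$ and $d\in\mathcal D$.

\emph{Step 1: a process whose limit has variance $v'$.}
If $R_0(d)\le v'$, put $d'=d$ and $j=0$. Otherwise choose $c\in(0,d_0)$, by continuity, so that $d'_n=d_n\wedge c$ satisfies $R_0(d')=v'$. In that case put $j=\min\{n:d_n\le c\}$.

Let $X_n=\xi_0+x_n$, where $x$ has law $\pi_{d'}$ and $\xi_0=\pm\sqrt{v'-R_0(d')}$ has an independent fair sign. For $n\ge1$, let $\xi_n=\nabla M_n$ be the martingale increments belonging to $d'$. Then $X_\infty$ is a constant plus $\sum_{n\ge0}\xi_n$. The $\xi_n$ are bounded martingale differences, and all but finitely many vanish. Their conditional variances are
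\[
\omega_n'=0\ \ (n<j),\qquad \omega_j'=v'-R_j(d),\qquad \omega_n'=\omega_n(d)\ \ (n>j),
\]
and these sum to $v'$.

\emph{Step 2: the information inequality.}
Under this process, let $\nu_n$ be the expected number of runs which reach index $n$. The $\nu_n$ are non-increasing. With $\nabla t_0=t_0$, we have $\sum_{n\ge0}\nu_n\nabla t_n\le B$, so each $\nu_n$ is finite.

Take real numbers $\lambda_n$, and multiply the law of a run by the density $\prod_n(1+\eta\lambda_n\xi_n)$. For small $\eta$ the new process still belongs to $\mathcal C_v$, since $v'<v$. Its limiting mean has moved by $\Delta=\eta\sum_n\lambda_n\omega_n'$.

Consider the log likelihood ratio of the original process to the new one. Each observation of index $n$ adds $-\log(1+\eta\lambda_n\xi_n)$ to it. Under the original law, this term has conditional mean $\frac12\eta^2\lambda_n^2\omega_n'+O(|\eta|^3)$. The divergence between the two laws of the procedure's complete record is therefore
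\[
\tfrac12\eta^2\sum_n\lambda_n^2\omega_n'\nu_n+O(|\eta|^3).
\]
Apply (\ref{KL}) and let $\eta\to0$ to get $(\sum\lambda_n\omega_n')^2\le\sigma^2\sum\lambda_n^2\omega_n'\nu_n$. Optimizing over $\lambda$ gives
\begin{equation}
\sum_n\omega_n'/\nu_n\le\sigma^2 .\label{CR}
\end{equation}

\emph{Step 3: one allocation for all $d$.}
For positive non-decreasing sequences $k$, put
\[
H(d,k)=v'k_0+\sum_{n\ge1}\omega_n(d)(k_n-k_0)=v'k_0+\sum_{n\ge0}R_n(d)(k_{n+1}-k_n).
\]
This is linear and continuous in $k$, and concave in $d$. Take $\delta>0$ small enough that $t_0/\delta\ge\sigma^2/v'$. Let $\mathcal K$ be the set of positive non-decreasing sequences such that
\[
k_n\le2^nt_n/\delta\quad\text{for all }n,\qquad \sum_n\nabla t_n/k_n\le B+2\delta .
\]
This set is compact and convex, and does not depend on $d$.

The sequence $k_n=\min(1/\nu_{n\vee j},\,2^nt_n/\delta)$ belongs to $\mathcal K$. By (\ref{CR}), $1/\nu_j\le\sigma^2/v'$, so $k_0=\dots=k_j=1/\nu_j$. Hence
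\[
H(d,k)=\sum_n\omega_n'k_n\le\sigma^2 .
\]
Since $d$ was arbitrary, Fan's theorem gives a single $k\in\mathcal K$ with $H(d,k)\le\sigma^2$ for every $d\in\mathcal D$.

For this $k$ we have $t_n/k_n\le B+2\delta$, so $k_n\to\infty$. Define $F$ by $P(N\ge n)=k_0/k_n$, and put $\mu=Et_N$. Then $\mu\le k_0(B+2\delta)$. For all $d$ and $\kappa$,
\[
\sigma^2\ge k_0\Big\{v'+\sum_{n\ge0}\omega_{n+1}\frac{F_n}{1-F_n}\Big\}\ge k_0\{v'+J_\kappa(d,F)\}.
\]
Lemma \ref{hull} now gives
\[
\sigma^2(B+2\delta)\ge\mu\{v'+V(\mu)\}\ge(v'/v)\Lambda .
\]
Let $\delta\to0$, and then $v'\to v$.
\end{proof}

\noindent\textbf{Comparison with the coupled sum.}
Put $Q_n=P(N\ge n)>0$. On $\mathcal C_0$, Theorem 2.1 of Kahal\'e (2019) states that (\ref{cs}) is square integrable exactly when
\[
\sum_{n\ge0}(1/Q_{n+1}-1/Q_n)\|X_n-x_\infty\|^2
\]
is finite, and that it is then unbiased with this variance. The worst case is $X_n=x_\infty+\varepsilon_n$. So the best worst-case variance of the coupled sum is
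\begin{equation}
V^{\rm cs}(\mu)=\inf_{F\in\mathcal F_\mu}\int_0^1\frac{\varepsilon_{N(u)}^2}{(1-u)^2}\,du .\label{Vcs}
\end{equation}

\begin{corollary}\label{four}
For all bounds, costs and budgets as above, $V(\mu)\le V^{\rm cs}(\mu)\le4V(\mu)$. The constant $4$ cannot be reduced.
\end{corollary}

\begin{proof}
The first inequality follows from Theorem \ref{main}. If $V(\mu)<\infty$, take a minimizing $F$ and the function $g$ of Lemma \ref{curve}(ii). Regard $g$ as a function of $\tau=1/u-1$; it vanishes at $\tau=0$. By Hardy's inequality,
\[
V^{\rm cs}(\mu)\le\int_0^\infty(g/\tau)^2\,d\tau\le4\int_0^\infty(dg/d\tau)^2\,d\tau=4\mathcal E(g)=4V(\mu).
\]
Sharpness is shown in Example \ref{poly}.
\end{proof}

\noindent\textbf{Note:} Theorem \ref{main} also holds for the class of sequences with $|X_n-x_\infty|\le\varepsilon_n$ almost surely, the usual form of an error bound in numerical analysis. The lower bound used only sign sequences, which lie in this class. For the upper bound, put $X_0'=X_0$ and let $X_n'$ be the point of $[X_{n-1}'-b_n,X_{n-1}'+b_n]$ nearest to $X_n$. By induction this interval meets $[x_\infty-\varepsilon_n,x_\infty+\varepsilon_n]$, and $X_n'$ lies in both. So $X'\in\mathcal C_0$ has the same limit, and we apply the estimator to $X'$.

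\medskip\noindent\textbf{Note:} These are worst-case results. For a particular process, another estimator may do better than (\ref{Y}). For example, if the increments are known to be orthogonal, the coupled sum is at least as good.

\section{Examples}

\begin{example}
Geometric convergence
\end{example}

Let $\varepsilon_n=r^n$ with $0<r<1$, and $t_n=n$, as for a linearly convergent root finder. Following McLeish, we measure the price of unbiasedness by the ratio of the variance to $r^{2\mu}$, the squared error bound after $\mu$ steps. Jensen's inequality in (\ref{Vcs}) gives $V^{\rm cs}(\mu)\ge e^2r^{2\mu}$, and McLeish's geometric law approaches this constant as $r\uparrow1$. We show that
\begin{equation}
\frac{V(\mu)}{r^{2\mu}}\ge\frac{2\pi}{e}\quad\text{for all }\mu,\qquad
\limsup_{\mu\to\infty}\frac{V(\mu)}{r^{2\mu}}\le\frac{2\pi}{e\,r^2}.\label{price}
\end{equation}

Let $\psi=\phi\circ\Phi^{-1}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. With all integrals over $(0,1)$,
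\[
\psi'=-\Phi^{-1},\qquad\psi''=-1/\psi,\qquad\int\psi'^2=1,\qquad\int\log\psi=-\tfrac12\log(2\pi e).
\]
Let $A\ge0$ be absolutely continuous, with $A'\in L^2$ and $A(0)=A(1)=0$. Then $A=O(\sqrt{u(1-u)})$, so integration by parts gives $\int A'\psi'=\int A/\psi$. The inequalities of Cauchy--Schwarz and Jensen yield
\begin{equation}
\int A'^2\ge2\pi e\,\exp\Big(2\int\log A\Big),\label{stam}
\end{equation}
a form of the inequality of Stam (1959). If $A$ is only required to vanish at one end, reflection gives the same bound divided by $4$.

Take $F\in\mathcal F_\mu$ with $W_a(F)<\infty$. Let $g$ be as in Lemma \ref{curve}(ii), and put $A(u)=ug(u)$. Since $A'^2=u^2g'^2+(ug^2)'$,
\begin{equation}
\int A'^2=W_a(F)+a^2,\qquad \int\log A\ge\mu\log r-1 .\label{A}
\end{equation}
With $a=0$, (\ref{stam}) and (\ref{A}) prove the first part of (\ref{price}).

For the second part, use $g(u)=c\,\psi(u)/u$ in Lemma \ref{curve}(i). This function is non-increasing because $\psi$ is concave, and $\mathcal E(g)=c^2$. Since $N\le1+(\log g(U)/\log r)^+$, as $c\to0$ we have
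\[
EN\le1+\frac{\log(c\sqrt{e/2\pi})}{\log r}+o(1).
\]
Solving for $c$ completes the proof of (\ref{price}).

Two further comparisons follow in the same way. First, allow bias and take $\kappa=1$, so that the loss is the mean squared error. The reflected form of (\ref{stam}) and (\ref{A}) give the lower bound. The choice $g(u)=c\,\psi(u/2)/u$ has $\mathcal E(g)+g(1)^2=c^2/4$ and the same bound on $EN$. Together these prove (\ref{price}) with $4L_1(\mu)$ in place of $V(\mu)$.

Second, consider the single term estimator $X_m+I(N>m)\nabla X_N/p_N$, where $N\ge m$. For $r\ge1/2$, some sign sequence has $x_\infty=x_m$. On that sequence the variance is $\sum_{n>m}b_n^2/p_n=\int A'^2$. Here $A$ interpolates the points $(F_n,\varepsilon_n)$, $n\ge m$, linearly, and is constant on $[0,F_m]$. Since $A(1)=0$ and $\int\log A\ge\mu\log r$, this variance is at least $(\pi e/2)r^{2\mu}$.

\begin{center}
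\begin{tabular}{|l|l|}\hline
Coupled sum, any law of $N$ & at least $e^2\approx7.39$\\\hline
Single term, any law of $N$ & at least $\pi e/2\approx4.27$\\\hline
Estimator (\ref{Y}), the unbiased optimum & $2\pi/e\approx2.31$\\\hline
Optimum when bias is allowed & $\pi/(2e)\approx0.58$\\\hline
\end{tabular}

\smallskip
Table 1: Worst-case mean squared error divided by $r^{2\mu}$, as $\mu\to\infty$ and then $r\uparrow1$
\end{center}

In this limit, insisting on unbiasedness multiplies the minimax mean squared error by exactly $4$.

\begin{example}\label{poly}
Polynomial convergence
\end{example}

Let $t_n=n+1$ and $\varepsilon_n=t_n^{-\alpha}$ with $\alpha>1/2$, as for the partial sums of a slowly convergent series. Put $K=(2\alpha+1)/(2\alpha-1)$. H\"older's inequality gives
\[
K=\int_0^1(1-u)^{-2/(2\alpha+1)}du
\le\Big(\int_0^1\frac{\varepsilon_{N(u)}^2}{(1-u)^2}\,du\Big)^{1/(2\alpha+1)}(Et_N)^{2\alpha/(2\alpha+1)} .
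\]
Thus $V^{\rm cs}(\mu)\ge K^{2\alpha+1}\mu^{-2\alpha}$.

Now take $g(u)=c(1-u)^{2\alpha/(2\alpha+1)}$ in Lemma \ref{curve}(i). Direct integration gives
\[
Et_N\le1+Kc^{-1/\alpha},\qquad \mathcal E(g)=\frac{2\alpha}{6\alpha+1}Kc^2 .
\]
For $\mu>1$, choose $c$ so that the first bound equals $\mu$. Then
\[
\frac{V^{\rm cs}(\mu)}{V(\mu)}\ge\Big(3+\frac1{2\alpha}\Big)\Big(1-\frac1\mu\Big)^{2\alpha}.
\]
For large budgets the gain exceeds $3$ at every such rate. Letting $\mu\to\infty$ and then $\alpha\downarrow1/2$ shows that Corollary \ref{four} is sharp.

\begin{example}
A discretized diffusion
\end{example}

Let $X_n$ be an option payoff computed with $2^n$ time steps. Suppose we know that $\|\nabla X_n\|\le C2^{-\beta n}$ for some $\beta>0$, and that $\var(X_\infty)\le v$. The estimator (\ref{Y}) needs only one coarse path and one fine path. We may therefore let $t_n=2^n$ be the cost of that pair alone. The lower bounds remain valid, since they supply all coarser paths free of charge.

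For $\mu>t_0$, $V(\mu)$ is finite exactly when $\sum b_n\sqrt{t_n}<\infty$. Necessity follows from the Cauchy--Schwarz inequality. For sufficiency, take $p_n$ to be a small multiple of $b_n/\sqrt{t_n}$ for $n\ge1$. Here the condition is the familiar $\beta>1/2$ of Rhee and Glynn (2015).

When it holds, Theorem \ref{work} shows that averaging independent copies of (\ref{Y}) is minimax. Neither stratification nor tuning from pilot runs can improve the guarantee obtainable from these bounds. When $\beta\le1/2$, no unbiased procedure has bounded variance and bounded expected cost on the whole class.

\section{Conclusion}

A sequence can be debiased by extrapolating along its last increment, with a coefficient chosen to make the weights on the increments uncorrelated. The added variance is then a sum of non-negative terms, and it can be estimated without bias from the same two values. When the available information consists of bounds on the increments and on the variance of the limit, this estimator is exactly minimax. Any further gain must come from additional knowledge about the sequence or additional ways of sampling it.

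\end{document}
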